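# Truthful Grading of Long Exams by Re-asking Few Questions

Claude

*Autonomous unpublished manuscript*

## Abstract

Students take an exam at home and report which questions they solved. The grade they deserve is a fixed monotone function of the score, such as pass/fail or a letter grade. The teacher can re-ask individual questions and observe the result exactly. She may inflate grades by β on average, but truthful reporting must be optimal and a truthful student must never be marked down. How many questions must she re-ask?

We answer this for long exams whose answers are independent given the student's ability, when the ability density is Lipschitz, positive in the interior and zero at the top. Up to an explicit additive error, the optimal expected number of questions equals an entropy of the smoothed grading curve. A single-parameter class of mechanisms attains this value, within the same error, for every curve and every such density. For a pass mark θ, ability density p and no negative grades, the optimum is (½ + o(1)) θ p(θ) ln²(1/β) as β → 0. Zero bias would need linearly many questions, and grading without reports would need Ω(1/β).

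**Keywords:** mechanism design; auditing; maximal functions

## 1 Introduction

Meir, Wagner and Ben-Porat [8] study a principal who wants to grade agents by their self-reported competence and can verify some of the reports. Truth-telling must be dominant, truthful agents may not be punished, and penalties are bounded. They show how the principal can save verification by accepting an upward *bias* in the grades.

In their model, one verification reveals everything about a student, as if she retook the whole exam. But an exam consists of questions, and supervision is paid for by the question. If the student says which questions she solved, the principal could re-ask only a few.

When the grade is the score itself, one question is enough. The principal re-asks a random claimed question and cancels the grade if the student fails it. Padding the report then lowers the chance of passing exactly as fast as it raises the grade.

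However, scores are usually converted to grades by a nonlinear *curve*. A student who is one question short of a pass mark gains everything from a single false claim, which a small sample will miss. Inflating her grade removes the temptation, but creates a similar one for the students below her. We ask how grades should be inflated, and how many questions then have to be re-asked.

### 1.1 Related Work

Our requirements and objectives come from [8]. For one question and the identity curve, our model is their deterministic model, in which their Monotone-Cutoff Verification (MCV) mechanisms are optimal. Other work on audits [3, 5] also treats an agent as the unit of verification.

**Verifying part of a report.** Glazer and Rubinstein [6] study a listener who can check one of two aspects of a claim. Closest to us, Carroll and Egorov [2] characterize when checking one coordinate suffices for full learning. It does for submodular payoffs, and it does not for strictly supermodular ones. Checking a coordinate with probability proportional to its claimed contribution appears in their work and in monetary-unit sampling, and we use the same device. We quantify what happens when one check is not enough.

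Sampling a claimed list is also the basis of approximate proof checking [4], election audits [11] and randomized certificates [1]. There the cost is governed by a given gap between the claim and the alternatives to be rejected. Here the principal chooses the gaps, and pays for them in bias. Wang [13] studies reports followed by a few inspections, with the different aim of saving consultations and communication. We know of no earlier characterization of the tradeoff between bias and the number of verified coordinates.

**Tools.** We use Riesz's rising-sun lemma [10] and the link between maximal functions and the class $L\log L$, due to Hardy and Littlewood [7] and Stein [12]. Lemma 3.3 is a weighted form of that classical argument. The rule in Proposition 4.2 is the dual of the Tribes function, whose resistance to approximation by short certificates was shown by O'Donnell and Wimmer [9].

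### 1.2 Our Contribution

Section 2 defines the model, including long exams and regular densities. Section 3 introduces the Smoothed-Curve Verification (SCV) mechanisms and proves our main result, Theorem 3.2. For every curve and every regular density, both the cost of SCV and the optimal cost on long exams equal an explicit entropy, up to an additive error. The lower bound covers adaptive mechanisms, random grades and unbounded rewards.

Write $f$ for the curve, $\xi$ for the maximal penalty, and $\ell=\ln(1/\beta)$. The theorem gives the following optimal costs as $\beta\to0$.

| Curve and penalty | Expected number of questions |
|---|---|
| $f(0)+\xi>0$ | bounded iff $f$ is locally absolutely continuous on $(0,1)$ and $\int tp(t)f'\ln^+f'<\infty$ |
| $f(0)+\xi>0$, step curve with finitely many jumps $\theta_i\in(0,1)$ | $\ell\sum_i\theta_ip(\theta_i)\ln\frac{f(\theta_i)+\xi}{f(\theta_i-)+\xi}+O(\ln\ell)$ |
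| $\xi=0$, $f$ jumps from zero at $\theta\in(0,1)$ | $\frac12\theta p(\theta)\ell^2+O(\ell\ln\ell)$ |

No curve costs more than $O(\ell^2)$. Section 4 shows that this relies both on the reports and on grading through a score. Without reports, pass/fail costs $\Omega(1/\beta)$. General monotone rules can cost $2^{\Omega(1/\beta)}$ even with reports.

## 2 Setting

An exam has $m$ questions with weights $w_j\ge0$ that sum to 1. A student's type is $x\in[0,1]^m$, where $x_j$ is her performance on question $j$. Her *score* is $t(x)=\sum_jw_jx_j$. She deserves the grade $f(t(x))$, where the *curve* $f:[0,1]\to[0,1]$ is nondecreasing and right-continuous. We set $f(t)=f(1)$ for $t>1$.

**Mechanisms.** A mechanism receives a report $\hat x$. It verifies questions, possibly at random and adaptively, and then outputs a grade. Verifying question $j$ reveals $x_j$.

We consider one student. If students have independent types, the others' truthful reports and verifications can be regarded as part of the mechanism's randomness.

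**Hard requirements.** Following [8], a mechanism is *valid* if:

- **HR1.** Every type maximizes her expected grade by reporting truthfully.
- **HR2.** A truthful type $x$ always gets at least $f(t(x))$.
- **HR3.** No grade is below $-\xi$, where $\xi\ge0$ is given.

The case $\xi=0$ is *limited liability*. We write $F=f+\xi$.

**Soft requirements and tradeoffs.** Fix a type distribution and assume truthful reports. The *bias* is the expectation of the grade minus $f(t(x))$. The *verification cost* is the expected number of verified questions.

A density $p$ on $[0,1]$ is *regular* if it is Lipschitz, positive on $(0,1)$, and $p(1)=0$. Beta densities with both parameters at least 2 are examples. Put
$$P=\max p\ge1,\qquad \rho(t)=t\,p(t).$$
Extend $\rho$ by zero beyond 1, and let $\Lambda$ be its Lipschitz constant.

In a *long exam*, weights are equal and types and reports lie in $\{0,1\}^m$. An ability $\tau$ is drawn from $p$, and each question is then solved independently with probability $\tau$. The score converges to $\tau$ as $m\to\infty$. Our benchmark is
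$$\mathrm{OPT}(\beta)=\liminf_{m\to\infty}\ \inf\{\text{verification cost of }M:\ M\text{ is valid, with bias}\le\beta\}.$$

**Why bias is needed.** Take $\xi=0$ and the pass/fail curve $f(t)=\mathbf 1[t\ge\theta]$, with $\theta\in(0,1)$. Suppose that, with positive probability, some passing student has fewer than $\theta m$ of her solved questions verified. Then a student who solves exactly those questions fails the exam, yet gets a positive expected grade by copying that report. So zero bias forces a cost of $\Omega(m)$.

## 3 Grading by a Curve

For a nondecreasing function $z$, define its *steepest slope from the left* and its *entropy* by
$$Sz(t)=\sup_{0\le s<t}\frac{z(t)-z(s)}{t-s},\qquad \mathrm{Ent}(z)=\int_0^1\rho\,z'\ln^+z' .$$
Here $\ln^+=\max\{\ln,0\}$ and $Sz(0)=0$. We write $[y]_0^1$ for $y$ clipped to $[0,1]$.

### 3.1 The Smoothed-Curve Verification Class

The mechanism cuts the range of $F$ into bands of ratio $e$ and smooths each band separately. Low bands are cheap to inflate, so they get wider windows.

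Fix a parameter $\alpha\in(0,1)$. Let $c_b=(1+\xi)e^{-b}$, and let $L$ be the least positive integer with $c_L\le\max\{F(0),\alpha\}$. For $b=1,\dots,L$, define
$$u_b(t)=\Big[\ln\frac{F(t)}{c_b}\Big]_0^1,\qquad \delta_b=\frac{\alpha}{Lc_b},\qquad v_b(t)=\frac1{\delta_b}\int_t^{t+\delta_b}u_b .$$
With $u=\sum_bu_b$ and $F^+=\max\{F,c_L\}$, we have
$$c_Le^{u}=F^+,\qquad 0\le F^+-F\le\alpha,\qquad u_b\le v_b,\qquad\int_0^1(v_b-u_b)\le\frac{\delta_b}2. \tag{1}$$
The last bound follows by averaging $\int_0^1(u_b(t+h)-u_b(t))\,dt\le h$ over $h\in[0,\delta_b]$.

**The Smoothed-Curve Verification (SCV) mechanism.** Let $\hat t=t(\hat x)$, and set
$$g(t)=c_L\exp\Big(\sum_bv_b(t)\Big)-\xi,\qquad k(t)=1+\Big\lfloor t\sum_bSv_b(t)\Big\rfloor .$$

- *Verification:* draw $k(\hat t)$ questions independently, choosing $j$ with probability $w_j\hat x_j/\hat t$. If $\hat t=0$, draw none.
- *Grading:* give $g(\hat t)$ if $x_j\ge\hat x_j$ for every drawn question, and $-\xi$ otherwise.

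The definition does not use $p$, and $k$ does not depend on $m$. A truthful student gets a deterministic grade that is at most 1.

**Proposition 3.1.** *Every SCV mechanism is valid on every exam. Moreover, $\int p\,(g-f)<3P\alpha$.*

*Proof.* By (1), $g\ge f$, which gives HR2 and HR3.

Consider a student with score $t$. A report with $\hat t\le t$ cannot help her, because $g$ is nondecreasing. If $\hat t>t$, she survives one draw with probability
$$\sum_{j:\,x_j\ge\hat x_j}\frac{w_j\hat x_j}{\hat t}\le\frac t{\hat t}\le e^{-(\hat t-t)/\hat t}.$$
By the choice of $k$, she survives all draws with probability at most
$$\exp\Big(-\sum_b\big(v_b(\hat t)-v_b(t)\big)\Big)=\frac{g(t)+\xi}{g(\hat t)+\xi}.$$
Her expected grade is therefore at most $g(t)$, which gives HR1.

For $z\in[0,1]^L$, telescoping from $b=L$ down to $b=1$ gives
$$c_L\exp\Big(\sum_bz_b\Big)\le c_L+\sum_bc_b(e^{z_b}-1).$$
Equality holds for $z_b=u_b(t)$, since $u_b(t)>0$ implies $u_{b'}(t)=1$ for all $b'>b$. Hence $g+\xi-F^+\le e\sum_bc_b(v_b-u_b)$. By (1),
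$$\int p\,(g-f)\le\alpha+eP\alpha/2<3P\alpha. \qquad∎$$

Thus on any exam whose score has density $p$, SCV has bias below $3P\alpha$ and cost at most
$$\mathrm{VER}(\alpha):=\int p\,k.$$

### 3.2 Near-Optimality of the Class

**Theorem 3.2.** *For every regular density $p$ there is a constant $C$ with the following property. Take any curve $f$, any $\xi\ge0$ and any $\beta\in(0,1)$. Set $\alpha=\beta/(3P)$ and $H=\sum_{b=1}^L\mathrm{Ent}(v_b)$. Then*
$$H-CL\ln(2L)\ \le\ \mathrm{OPT}(\beta)\ \le\ \mathrm{VER}(\alpha)\ \le\ H+CL\ln(2+H).$$

If $F(0)>0$, then $L$ is bounded independently of $\beta$. Otherwise $L=\lceil\ln(1/\alpha)\rceil$. In this subsection, implicit constants depend only on $p$.

The proof has three ingredients. The average steepest slope of a curve is close to its entropy. Every valid mechanism yields a curve close to $f$ whose slopes it pays for. Finally, no curve close to $f$ has much less entropy than the smoothed one.

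**Lemma 3.3.** *Let $L\ge1$, and let $z:[0,\infty)\to[0,L]$ be nondecreasing, Lipschitz, and constant on $[1,\infty)$. Then:*

1. $\int\rho\,Sz\ge\mathrm{Ent}(z)-O(L\ln(2L))$.
2. *If $L=1$, then* $\int\rho\,Sz\le\mathrm{Ent}(z)+O(\ln(2+\mathrm{Ent}(z)))$.

*Proof.* For $\lambda>0$, let $O_\lambda=\{Sz>\lambda\}$. This is the bounded open set on which $z(t)-\lambda t$ exceeds its running minimum. On a component $(t_1,t_2)$, the running minimum is constant and is attained at both endpoints. Thus
$$z(t_2)-z(t_1)=\lambda(t_2-t_1).$$
In particular, the components have total length at most $L/\lambda$.

On each component, the measures $dt$ and $z'\,dt/\lambda$ have equal mass, and $\rho$ varies by at most $\Lambda(t_2-t_1)$. Summing over components,
$$\Big|\int_{O_\lambda}\rho-\frac1\lambda\int_{O_\lambda}\rho z'\Big|\le\frac{\Lambda L^2}{\lambda^2}.$$
Integrate over $\lambda>L$. The two terms become $\int\rho\,(Sz-L)_+$ and $\int\rho z'\ln^+(Sz/L)$. Since $\int\rho\le1$,
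$$\Big|\int\rho\,Sz-\int\rho z'\ln^+\frac{Sz}L\Big|\le(1+\Lambda)L. \tag{2}$$
Part 1 follows, because $Sz\ge z'$ almost everywhere and $\int\rho z'\le PL$.

For part 2, let $V=\int\rho\,Sz<\infty$ and $A=2+\mathrm{Ent}(z)$. Wherever $z'>0$,
$$\ln^+Sz\le\ln^+z'+\ln\frac{Sz}{z'}\le\ln^+z'+\ln A+\frac{Sz}{Az'}.$$
By (2), $V\le\mathrm{Ent}(z)+P\ln A+V/A+1+\Lambda$. Rearranging and using $(1-1/A)^{-1}\le1+2/A$ gives the claim. ∎

*Proof of the last two inequalities of Theorem 3.2.* We have $\mathrm{VER}(\alpha)\le1+\sum_b\int\rho\,Sv_b$. Applying Lemma 3.3(2) to each $v_b$ gives the last inequality.

The function $(u_b(t+\delta_b)-u_b(t))/\delta_b$, which is $v_b'$, is bounded and continuous outside a countable set. The same therefore holds for $Sv_b$. So $k$ and $g-f$ are bounded and almost everywhere upper semicontinuous.

The score converges almost surely to $\tau$. By the reverse Fatou lemma, the limiting cost of SCV on long exams is at most $\mathrm{VER}(\alpha)$, and its limiting bias is strictly below $\beta$. Hence $\mathrm{OPT}(\beta)\le\mathrm{VER}(\alpha)$. ∎

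For the lower bound, we cannot assume that the inflated part of a grade tempts lower types. A mechanism might pay it as a rare, large reward after a full audit. The next proof uses only the part of the grade that HR2 guarantees.

**Lemma 3.4.** *In the setting of Theorem 3.2, there is a nondecreasing Lipschitz function $Z:[0,\infty)\to[0,L]$, constant on $[1,\infty)$, such that*
$$\int\rho\,SZ\le\mathrm{OPT}(\beta)+O(L)\qquad\text{and}\qquad\int p\,|c_Le^Z-F^+|\le2\beta .$$

*Proof.* Fix an integer $n\ge10P(1+\xi)/\beta$. For $0\le i<n$, let $I_i=[i/n,(i+1)/n)$, with the last interval closed, and let $p_i=\int_{I_i}p>0$.

Take valid mechanisms with bias at most $\beta$, along a sequence $m\to\infty$, whose costs tend to $\mathrm{OPT}(\beta)$. Conditional on the score lying in $I_i$, both the expected number of verified questions and the expected grade plus $\xi$ are bounded. Along a subsequence they converge to limits $K_i$ and $G_i$, which satisfy
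$$\sum_ip_iK_i=\mathrm{OPT}(\beta),\qquad\sum_ip_iG_i\le\int pF+\beta,\qquad G_i\ge F(i/n). \tag{3}$$

*Step 1: the incentive constraint.* We claim that for $1\le j<i$,
$$G_j\ge F(i/n)\,\eta^{K_i},\qquad\text{where }\eta=\frac j{i+1}. \tag{4}$$

Draw a type $X$ conditional on its score lying in $I_i$, and let $a$ be its number of ones. Independently, draw $a'$ from the law of the number of ones conditional on $I_j$. Form $Y$ by keeping $a'$ uniformly random ones of $X$. By exchangeability, $Y$ has the type distribution conditional on $I_j$.

Run the mechanism twice on the report $X$ with the same coins, once with true type $X$ and once with true type $Y$. Let $N$ be the number of questions verified in the first run. If $Y$ agrees with $X$ on these questions, the runs coincide. Given $X$, $a'$ and the coins, this happens with probability at least
$$\Big(\frac{(a'-N)_+}a\Big)^N\ge\Big(\eta-\frac{Nn}m\Big)_+^N\ge\eta^N-\frac nmN^2\eta^{N-1}.$$
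Since $\eta<1$, the last term tends to zero uniformly in $N$.

When the runs coincide, the grade plus $\xi$ is at least $F(i/n)$ by HR2. Otherwise it is nonnegative by HR3. By HR1, type $Y$ gets at least as much in expectation by telling the truth. Jensen's inequality $\mathbb E\,\eta^N\ge\eta^{\mathbb EN}$ now gives (4) in the limit.

*Step 2: constructing $Z$.* Define
$$W_j=\ln\frac{\max\{G_j,c_L\}}{c_L}\ \ge u(j/n),\qquad\sigma_i=\min\Big\{nL,\ \frac{n(K_i+L)}{i+1}\Big\}.$$
We claim that for $0\le j\le i$,
$$\Delta:=u(i/n)-W_j\le\sigma_i\,\frac{i+1-j}n. \tag{5}$$
We may assume $\Delta>0$, so that $j<i$ and $F(i/n)>c_L$. Since $\Delta\le L$, (5) holds with the first entry of the minimum.

For the second entry, note that $j\Delta\le K_i(i+1-j)$. This is trivial for $j=0$. For $j\ge1$, it follows from (4), which gives $\Delta\le K_i\ln\frac{i+1}j$. Adding $(i+1-j)\Delta\le(i+1-j)L$ proves (5).

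Now let
$$h_i(s)=u(i/n)-\sigma_i\Big(\frac{i+1}n-s\Big)_+,\qquad Z=\max\{0,h_0,\dots,h_{n-1}\}.$$
This function is nondecreasing, piecewise linear, constant on $[1,\infty)$, and has values in $[0,L]$. Also,
$$Z(j/n)\le W_j,\qquad\text{and}\qquad Z(s)\ge u(s-2/n)\ \text{ for }s\in[2/n,1]. \tag{6}$$
The first inequality uses (5) for $i\ge j$ and the monotonicity of $u$ for $i<j$. The second uses $h_{j-1}$ on $I_j$.

*Step 3: slopes.* Let $s$ be an interior point of $I_j$ at which $Z$ is differentiable. If $Z(s)=0$, then $SZ(s)=0$. Otherwise $Z(s)=h_i(s)$ for some $i\ge j-1$, because earlier indices are dominated by $j-1$ on $I_j$.

As $Z\ge h_i$ and $h_i$ is $\sigma_i$-Lipschitz, $SZ(s)\le\sigma_i$. If $i\ge j$, then $h_i$ touches $Z$ from below with slope $\sigma_i$, so $\sigma_i=Z'(s)$. In every case,
$$SZ(s)\le\sigma_{j-1}+Z'(s),\qquad\text{where }\sigma_{-1}=0.$$
Moreover, $\int_{I_{i+1}}\rho\le\int_{I_i}\rho+\Lambda/n^2\le p_i(i+1)/n+\Lambda/n^2$. Using both bounds on $\sigma_i$,
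$$\int\rho\,SZ\le\sum_ip_i(K_i+L)+\Lambda L+PL=\mathrm{OPT}(\beta)+O(L).$$

*Step 4: distance.* Let $\Gamma=c_Le^Z$ and $\epsilon=P(1+\xi)/n\le\beta/10$. Both $\Gamma$ and $F^+$ are nondecreasing with values in $[0,1+\xi]$.

By (6) and the choice of $L$, $\Gamma(j/n)\le\max\{G_j,c_L\}\le G_j+\alpha$. Together with (3), this gives
$$\int p\,(\Gamma-F^+)\le\beta+\alpha+\epsilon.$$
The second part of (6) gives $\int p\,(F^+-\Gamma)_+\le2\epsilon$. Therefore $\int p\,|\Gamma-F^+|\le\beta+\alpha+5\epsilon\le2\beta$. ∎

**Lemma 3.5.** *For each band $b$ and every nondecreasing Lipschitz function $z$,*
$$\mathrm{Ent}(z)\ge\mathrm{Ent}(v_b)-O(1)-\frac{2+\Lambda}{\delta_b}\int p\,|z-u_b|.$$

*Proof.* Write $\delta=\delta_b$, and define
$$q(t)=1+\int_{(0,1]}\frac{\delta}{(\delta+|t-s|)^2}\,du_b(s).$$
The measure $du_b$ has mass at most 1. The kernel is at most $1/\delta$, integrates to 2 over the line, is at least $1/(4\delta)$ when $|t-s|\le\delta$, and has a $(2/\delta)$-Lipschitz logarithm. Hence, almost everywhere,
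$$0\le\ln q\le\ln(1+1/\delta)\le\delta^{-1/2},\qquad\int_0^1q\le3,\qquad q\ge\frac{v_b'}4,\qquad|(\ln q)'|\le\frac2\delta.$$

Let $\varphi=(\rho-\sqrt\delta)_+\ln q$. It is Lipschitz, vanishes at 0 and 1, and satisfies $\rho\ln q-1\le\varphi\le\rho\ln q$. Its derivative is zero almost everywhere on $\{\rho\le\sqrt\delta\}$. Elsewhere,
$$|\varphi'|\le\frac{2\rho}\delta+\frac\Lambda{\sqrt\delta}\le\frac{(2+\Lambda)\,p}\delta.$$

The inequality $a\ln q\le a\ln^+a+q$, valid for $a\ge0$, gives
$$\mathrm{Ent}(z)\ge\int\varphi z'-3P.$$
Since $\ln q\ge\ln^+v_b'-\ln4$ and $\int v_b'\le1$,
$$\int\varphi v_b'\ge\mathrm{Ent}(v_b)-P\ln4-1.$$
Finally, integration by parts and (1) give
$$\Big|\int\varphi\,(z'-v_b')\Big|\le\frac{2+\Lambda}\delta\Big(\int p\,|z-u_b|+\frac{P\delta}2\Big).$$
The last three displays together prove the lemma. ∎

*Proof of the first inequality of Theorem 3.2.* Take $Z$ from Lemma 3.4 and cut it into bands $Z_b=[Z-(L-b)]_0^1$. Cutting $u$ in the same way gives $u_b$. At almost every point at most one $Z_b'$ is nonzero, so $\mathrm{Ent}(Z)=\sum_b\mathrm{Ent}(Z_b)$.

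The map $y\mapsto c_Le^y$ has slope at least $c_b$ on $[L-b,L-b+1]$. Hence $\sum_bc_b|Z_b-u_b|\le|c_Le^Z-F^+|$, and
$$\sum_b\frac1{\delta_b}\int p\,|Z_b-u_b|\le\frac L\alpha\cdot2\beta=6PL.$$
Summing Lemma 3.5 over the bands gives $\mathrm{Ent}(Z)\ge H-O(L)$. By Lemmas 3.4 and 3.3(1),
$$\mathrm{OPT}(\beta)\ge\int\rho\,SZ-O(L)\ge H-O(L\ln(2L)).\qquad∎$$

### 3.3 Which Curves Are Cheap?

Throughout this subsection, $p$ is regular, $\alpha=\beta/(3P)$ and $\ell=\ln(1/\beta)$. Asymptotics are for $\beta\to0$, with $p$, $f$ and $\xi$ fixed.

**When everyone has something to lose.** Suppose $F(0)>0$, as holds for every curve when $\xi>0$. Then $L$ is bounded, and Theorem 3.2 immediately gives the following.

**Corollary 3.6.** *If $F(0)>0$, then $\mathrm{VER}(\alpha)\le\mathrm{OPT}(\beta)+O\big(\ln(2+\mathrm{OPT}(\beta))\big)$.*

So SCV has bounded cost whenever the optimum is bounded. It is within a factor $1+o(1)$ of the optimum whenever the optimum diverges. The next corollary, proved in the appendix, says which case occurs.

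**Corollary 3.7.** *Suppose $F(0)>0$. Then $\mathrm{OPT}(\beta)$ stays bounded if and only if $f$ is locally absolutely continuous on $(0,1)$ and $\mathrm{Ent}(f)<\infty$.*

Continuity is thus not sufficient, as the Cantor function shows. Bounded slope is not necessary, as $\sqrt{(t-1/2)_+}$ shows.

**Corollary 3.8 (Letter grades).** *Suppose $F(0)>0$, and $f$ is a step function with finitely many jumps $\theta_i\in(0,1)$. Then $\mathrm{OPT}(\beta)$ and $\mathrm{VER}(\alpha)$ both equal*
$$\ell\sum_i\theta_i\,p(\theta_i)\ln\frac{F(\theta_i)}{F(\theta_i-)}+O(\ln\ell).$$

*Proof.* For small $\beta$, $L$ is constant, $F^+=F$ and $\delta_b=\Theta(\beta)$. Let $a_{bi}$ be the jump of $u_b$ at $\theta_i$. Then $v_b'=a_{bi}/\delta_b$ on $(\theta_i-\delta_b,\theta_i)$, and $v_b'=0$ almost everywhere else. So
$$\mathrm{Ent}(v_b)=\ell\sum_ia_{bi}\rho(\theta_i)+O(1).$$
Since $\sum_ba_{bi}=\ln(F(\theta_i)/F(\theta_i-))$, the claim follows from Theorem 3.2. ∎

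**Limited liability.** When $\xi=f(0)=0$, the lowest students have nothing to lose. This can cost one more logarithmic factor.

**Corollary 3.9.** *Suppose $\xi=f(0)=0$. For every curve, $\mathrm{OPT}(\beta)$ and $\mathrm{VER}(\alpha)$ both equal $H+O(\ell\ln\ell)$, and both are at most $\frac12(\max\rho)\,\ell^2+O(\ell\ln\ell)$. If $f=0$ on $[0,\theta)$ and $f(\theta)>0$ for some $\theta\in(0,1)$, then both equal*
$$\tfrac12\,\theta\,p(\theta)\,\ell^2+O(\ell\ln\ell).$$

*Proof.* Here $L=\ell+O(1)$, $\delta_b\le e/L$, and $\ln(1/\delta_b)=L-b+\ln L+O(1)$. Thus
$$\sum_b\ln(1/\delta_b)=\tfrac12\ell^2+O(\ell\ln\ell).$$
Since $v_b'\le1/\delta_b$ and $\int v_b'\le1$, we have $\mathrm{Ent}(v_b)\le(\max\rho)\ln(1/\delta_b)$. With Theorem 3.2, this proves the general claims.

If $f$ jumps from zero at $\theta$, then $u_b=\mathbf 1[t\ge\theta]$ for all but $O(1)$ bands. For each such band, $\mathrm{Ent}(v_b)=\rho(\theta)\ln(1/\delta_b)+O(1)$. The remaining bands contribute $O(\ell)$. ∎

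To leading order, the most expensive curve is therefore pass/fail with the pass mark at a maximizer of $t\,p(t)$.

**Example.** Let abilities follow Beta(5,5), and let the pass mark be $1/2$, so that $\theta p(\theta)\approx1.23$. The leading term of the optimal cost is about $0.62\ln^2(1/\beta)$ under limited liability. With a maximal penalty of $\xi=1$, it is about $0.85\ln(1/\beta)$.

## 4 Without Reports, and Without a Curve

We keep the long-exam distribution with a fixed regular density. The first result is a standard testing bound. It shows that the savings above come from the reports.

**Proposition 4.1.** *Let $f(t)=\mathbf 1[t\ge\theta]$ with $\theta\in(0,1)$. For small $\beta$ and all sufficiently large $m$, any procedure that ignores reports and has mean absolute grading error at most $\beta$ verifies $\Omega(1/\beta)$ questions in expectation.*

*Proof.* Round the grade to the nearer of 0 and 1. Let $\epsilon(\tau)$ be the probability, given $\tau$, that the result differs from $\mathbf 1[\tau\ge\theta]$. For large $m$, $\int p\,\epsilon\le3\beta$.

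Let $p\ge c>0$ near $\theta$, and set $h=12\beta/c$. By Markov's inequality, at least half of all $z\in[0,h]$ satisfy $\epsilon(\theta-z)+\epsilon(\theta+z)\le1/2$.

For such $z$, Pinsker's inequality shows that the runs at abilities $\theta+z$ and $\theta-z$ have relative entropy at least $1/2$. By the chain rule, each verified question contributes $O(h^2)$. The expected cost at ability $\theta+z$ is therefore $\Omega(h^{-2})$. Integrating over these $z$ gives $\Omega(1/h)$. ∎

Next, let the deserved grade be any monotone function of the answer sheet, with HR2 and the bias defined accordingly.

**Proposition 4.2.** *Fix $\xi\ge0$. For every small $\beta$ there is a monotone pass/fail rule such that, for all sufficiently large $m$, every valid mechanism with bias at most $\beta$ has cost $2^{\Omega(1/\beta)}$.*

*Proof.* Let $c=\min_{[1/2,3/4]}p$ and $r=\lfloor c/(128\beta)\rfloor\ge4$. Take $2^r$ disjoint sections of $r$ questions each. A student passes if she solves at least one question in every section.

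Fix $\tau\in[\frac12,\frac12+\frac1r]$. A given section has no solved question with probability between $2^{-r}/16$ and $2^{-r}$. So the student passes with probability at least $1/4$, and she misses exactly one section with probability at least $1/64$. Let $\mathrm{ver}_\tau$ and $\mathrm{bias}_\tau$ denote the cost and bias given $\tau$.

Draw $X$ conditional on passing, and form $Y$ by erasing a uniformly random section. Then $Y$ has the type distribution conditional on missing exactly one section. The truthful run on $X$ touches the erased section with probability at most $4\,\mathrm{ver}_\tau/2^r$. By reporting $X$, type $Y$ thus gets an expected grade of at least $1-4(1+\xi)\,\mathrm{ver}_\tau/2^r$.

Type $Y$ deserves zero, and no type has negative bias. Her average truthful grade is therefore at most $64\,\mathrm{bias}_\tau$. By HR1,
$$64\,\mathrm{bias}_\tau+4(1+\xi)\,2^{-r}\,\mathrm{ver}_\tau\ge1.$$
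The interval of abilities has probability at least $c/r\ge128\beta$. Integrating over it shows that the cost is at least $16\beta\,2^r/(1+\xi)$. ∎

## 5 Conclusion

When verification is paid for by the question, a small bias makes the cost of truthful grading by a curve independent of the length of the exam. For long exams with a regular ability density, that cost is an entropy of the curve, up to the error in Theorem 3.2.

Two limits of the result should be noted. When $\xi=f(0)=0$, the theorem determines the leading term only for curves whose entropy grows faster than $\ell\ln\ell$. Also, our costs are averages over students, and SCV asks far more questions of the few students near a jump.

One question left open is whether, for fixed $\beta$, all monotone rules on answer sheets have a cost bounded independently of $m$. Proposition 4.2 shows that such a bound would be at least exponential in $1/\beta$.

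## A Omitted Proof of Section 3

**Corollary 3.7.** *Suppose $F(0)>0$. Then $\mathrm{OPT}(\beta)$ stays bounded as $\beta\to0$ if and only if $f$ is locally absolutely continuous on $(0,1)$ and $\mathrm{Ent}(f)<\infty$.*

*Proof.* For $\alpha<F(0)$, neither $L$ nor the functions $u_b$ depend on $\alpha$, and $F=c_L\exp\sum_bu_b$. By Theorem 3.2, $\mathrm{OPT}(\beta)$ is bounded exactly when every $\mathrm{Ent}(v_b)$ is bounded.

Call a bounded nondecreasing function *good* if it is locally absolutely continuous on $(0,1)$ and has finite entropy. The function $\Phi(a)=a\ln^+a$ is convex, and $\Phi(ca)\le c\,\Phi(a)+ac\ln c$ for $c\ge1$. So goodness is preserved by sums and by composition with nondecreasing Lipschitz maps. Hence $f$ is good if and only if every $u_b$ is good.

Suppose $u_b$ is good, and write $\delta=\delta_b$. If $\rho(t)>\Lambda\delta$, then $[t,t+\delta]\subset(0,1)$ and $\rho\ge\rho(t)-\Lambda\delta$ on this interval. By Jensen's inequality,
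$$(\rho(t)-\Lambda\delta)_+\,\Phi(v_b'(t))\le\frac1\delta\int_t^{t+\delta}\rho\,\Phi(u_b').$$
Integrate over $t$ and use $\int\Phi(v_b')\le\ln^+(1/\delta)$. This gives
$$\mathrm{Ent}(v_b)\le\mathrm{Ent}(u_b)+\Lambda\delta\ln^+(1/\delta)\le\mathrm{Ent}(u_b)+\Lambda.$$

Conversely, suppose $\mathrm{Ent}(v_b)\le B$ as $\delta_b\to0$. On a compact interval $J\subset(0,1)$, the weight $\rho$ is bounded away from zero. So the functions $v_b'$ are uniformly integrable on $J$. By the Dunford–Pettis theorem, a subsequence converges weakly in $L^1(J)$.

By right-continuity, $v_b\to u_b$ pointwise. Hence $u_b$ is absolutely continuous on $J$, and its derivative is that weak limit. The convex functional $y\mapsto\int_J\rho\,\Phi(y)$ is weakly lower semicontinuous, so $\int_J\rho\,\Phi(u_b')\le B$. Letting $J$ increase to $(0,1)$ shows that $u_b$ is good. ∎
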